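# A Determinant Formula for the Data Needed to Certify Local Invariant Sets of Lipschitz Systems, with Application to Command Governors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data-driven command governor needs, for each constant command, a positive invariant neighborhood of the equilibrium. We ask how many noise-free trajectories under that command are needed to certify such a set from a Euclidean Lipschitz bound $L>1$. We assume convex constraints and a Jacobian $A$ at the equilibrium with $\|A\|\le\ell<L$ and $\sum_t\|A^t\|\le\tau$. The plant is either linear, or nonlinear with its equilibrium close enough to the constraint boundary. We prove that the minimum number of trajectories equals the value $H(A,L)$ of an explicit determinant optimization problem. The equality holds up to a factor polynomial in the state dimension, whose degree depends only on $L,\ell,\tau$. For normal $A$ with eigenvalues $\lambda_i$,
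$$H(A,L)=\prod_i\frac{L^2-|\lambda_i|}{L(1-|\lambda_i|)}.$$
An ellipsoid and one-step experiments attain this count. Other set shapes, adaptive experiments, infinitely long trajectories, and prior knowledge of global asymptotic stability save at most a polynomial factor.

## 1 Introduction

Many control systems must respect constraints that were ignored when their controllers were tuned. A command governor enforces such constraints from an outer loop by modifying the command [1]. It relies on invariant sets, whose computation traditionally requires a model. Kashani and Danielson [2] removed this requirement. They record trajectories under constant commands, learn one positive invariant (PI) set per command, and use a Lipschitz bound to guarantee invariance between the samples. Their feasibility theorem asks for sufficiently dense data. It leaves open how many experiments such a guarantee must cost, and whether richer basis functions, longer trajectories, or the assumed stability of the inner loop can lower the cost.

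Sufficient sample sizes are known for particular algorithms, including tree-based synthesis of PI sets [3] and verification by recurrent Lyapunov functions [4]. They come from covering arguments and grow exponentially with the dimension $n$. Lipschitz bump constructions show that exponential growth is unavoidable in the worst case [5]. For estimating reachable sets from independent endpoints, the minimax bounds in [6] agree up to logarithms and a factor $2\cdot4^n$. Instance-dependent bounds exist for the related problem of certified Lipschitz optimization [7], again up to factors exponential in $n$. These results do not identify the base of the exponential for a given plant. Hence they cannot tell whether a synthesis method wastes exponentially many experiments.

This paper identifies that base. We fix a command, assume convex constraints, and bound the norm and the settling behavior of the Jacobian $A$. For linear plants, and for nonlinear plants whose equilibrium is close to the constraint boundary, Theorem 2 shows that the least number $N$ of trajectories satisfies
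$$n^{-\kappa}H(A,L)\le N\le Cn^2(\log n)\,H(A,L),$$
where $\kappa$ and $C$ do not depend on $n$. Equilibria near the boundary matter to a governor, since it settles there when the desired command is inadmissible. The lower bound applies to every method. It persists if only constraint satisfaction, rather than invariance, is requested. For equilibria far from the boundary, Theorem 3 gives a weaker exponential bound on the number of samples under a global growth condition.

The proof combines several classical ideas. We quantify over all systems consistent with the data, as in set-membership identification [8] and data informativity [9]. A change of coordinates in the spirit of Minty [10], built from the unitary dilation of a contraction [11], turns the data set into a quantizer in a feedback loop. The link between coarse quantizers and $H_\infty$ constraints goes back to [12, 13], and our upper bound uses random coverings as in [14, 15]. The main new step is the converse. We turn the dual solution of the determinant problem into a slowly growing random trajectory that no small data set can exclude.

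### Notations and definitions

The Euclidean and operator norms are $|\cdot|$ and $\|\cdot\|$, and $|x|_Q^2=x^\top Qx$. The unit ball of $\mathbb R^n$ has volume $\omega_n$, and $n\ge2$ throughout. A set $\mathcal O$ is PI for $g$ if $g(\mathcal O)\subseteq\mathcal O$. Positive constants $c,C$ depend only on the parameters $L,\ell,\tau$ of Assumption 1 and may change from line to line.

We use three standard facts.

- *Kirszbraun's theorem* [16]. A Lipschitz map from a subset of $\mathbb R^n$ to $\mathbb R^n$ extends to $\mathbb R^n$ with the same constant.
- *Gaussian concentration* [17]. If $\xi$ is a centered Gaussian vector with $\|\operatorname{Cov}\xi\|\le v$, then $\big||\xi|-(\mathbb E|\xi|^2)^{1/2}\big|\le\sqrt v(1+t)$ with probability at least $1-2e^{-t^2/2}$.
- *The Lovász local lemma* [18]. Suppose each of finitely many events has probability at most $p$ and is mutually independent of all but $m$ of the others. If $ep(m+1)\le1$, then with positive probability none occurs.

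## 2 Data requirement problem

Consider an unmodeled closed loop $x^+=f(x,r)$ with state constraint $x\in\mathcal X\subseteq\mathbb R^n$. We fix a constant command $\bar r$, place its equilibrium at the origin, and write
$$x^+=f(x),\qquad f(0)=0.\tag{1}$$
A data set $\mathcal D$ consists of the sample pairs $(x_k,x_k^+)$, $x_k^+=f(x_k)$, along $N\ge1$ trajectories of (1). The initial conditions are arbitrary, and the lengths may be infinite. A map $g:\mathbb R^n\to\mathbb R^n$ is *consistent* if it is $L$-Lipschitz and $g(x_k)=x_k^+$ for all pairs. As in the guarantees of [2], the Lipschitz bound compares states under the same command. No relation between different commands is assumed.

**Assumption 1.**

(a) The map $f$ is $L$-Lipschitz on $\mathbb R^n$ for a known $L>1$.

(b) The map $f$ is $C^1$ near the origin, and $A=f'(0)$ satisfies $\|A\|\le\ell<L$ and $\sum_{t\ge0}\|A^t\|\le\tau$.

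(c) The set $\mathcal X\ne\mathbb R^n$ is convex and contains the origin in its interior, at distance $d$ from its boundary.

If $L\le1$, one sample at the equilibrium certifies every ball around it, so (a) is the nontrivial case. Suitable $\ell$ and $\tau$ in (b) exist whenever $A$ is Schur stable and $L$ strictly overestimates the Lipschitz constant. By (c), there is a unit vector $a$ with
$$\mathcal X\subseteq\{x:a^\top x\le d\}.\tag{2}$$

### 2.1 Command governors

The governor of [2] stores a PI set $\mathcal O(\bar r)\subseteq\mathcal X$ for each command in a finite list. At state $x$, it applies the command closest to the desired one among those with $x\in\mathcal O(\bar r)$. To hold a command when the state is slightly off its equilibrium, it needs $\mathcal O(\bar r)$ to be a neighborhood of that equilibrium.

We therefore define three numbers. Each is the least $N$ for which some data set of $N$ trajectories and some neighborhood $\mathcal O\subseteq\mathcal X$ of the origin have the stated property.

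- $N_{\rm inv}$: the set $\mathcal O$ is PI for every consistent $g$.
- $N_{\rm safe}$: for every consistent $g$, all trajectories starting in $\mathcal O$ remain in $\mathcal X$.
- $N_{\rm stab}$: the set $\mathcal O$ is PI for every consistent $g$ whose origin is globally asymptotically stable. We use this number only when $f$ itself has that property.

Clearly $N_{\rm safe},N_{\rm stab}\le N_{\rm inv}$. The experiments in these definitions may be chosen with full knowledge of $f$. Thus lower bounds apply to all adaptive designs with deterministic guarantees.

## 3 Data complexity of invariant sets

We first describe the consistent systems and define $H(A,L)$ from a model. We then show that about $H(A,L)$ experiments are sufficient, and finally that they are necessary.

### 3.1 Feedback representation of consistent systems

Let $D=(L^2I-A^\top A)^{1/2}$ and $D_*=(L^2I-AA^\top)^{1/2}$, so that $AD=D_*A$. To a transition $(x,y)$ we assign the coordinates
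$$z=D^{-1}(L^2x-A^\top y),\qquad w=LD_*^{-1}(y-Ax).\tag{3}$$
Equivalently,
$$y=Ax+L^{-1}D_*w,\qquad z=Dx-L^{-1}A^\top w.\tag{4}$$
The linear map $(x,y)\mapsto(z,w)$ and its inverse have norms at most $C$. The following lemma shows that $L$-Lipschitz systems are exactly the closures of (4) by a $1$-Lipschitz feedback $w=\varphi(z)$.

**Lemma 1.** *We have*
$$|z|^2-|w|^2=L^2|x|^2-|y|^2.\tag{5}$$
*The map (3) identifies the graphs of $L$-Lipschitz maps $g:\mathbb R^n\to\mathbb R^n$ with the graphs of $1$-Lipschitz maps $\varphi_g:\mathbb R^n\to\mathbb R^n$. If $\|f'(x)-A\|\le\epsilon$ for $|x|\le\rho$, then $\varphi_f$ is $C\epsilon$-Lipschitz on $|z|\le c\rho$.*

**Proof.** By (4), $(y,z)$ is the image of $(Lx,w)$ under the orthogonal matrix
$$\frac1L\begin{bmatrix}A&D_*\\D&-A^\top\end{bmatrix}.$$
This gives (5). Applying (5) to differences, a set of transitions is the graph of a partially defined $L$-Lipschitz map $x\mapsto y$ if and only if it is the graph of a partially defined $1$-Lipschitz map $z\mapsto w$. By Kirszbraun's theorem, in either description the maximal such sets are those whose map is defined everywhere.

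On the graph of $f$ we have $|w|\le|z|$, so $|x|\le C|z|$. The same bound holds for the difference of two points of the graph. If both points have $|z|\le c\rho$, their differences therefore satisfy $|\delta w|\le C\epsilon|\delta x|\le C\epsilon|\delta z|$. ∎

For a linear plant, all samples have $w=0$. A transition is then compatible with the data exactly when $|w|$ is at most the distance from $z$ to the sampled values of $z$. In this sense the data act as a quantizer.

### 3.2 Model-based computation of the data requirement

The transfer function of (4) from $w$ to $z$ is
$$G(\lambda)=L^{-1}\big(D(\lambda I-A)^{-1}D_*-A^\top\big)=L^{-1}D^{-1}(L^2I-\lambda A^\top)(\lambda I-A)^{-1}D_*.\tag{6}$$
It is a rescaled characteristic function in the sense of [11]. We define
$$H(A,L)=\min\Big\{\sqrt{\det R}:\ R\text{ real symmetric},\ R\succeq G(\lambda)G(\lambda)^*\ \text{for all }|\lambda|=1\Big\}.\tag{7}$$
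For symmetric $P$ and $Q$, define the quadratic form
$$\Delta(x,y)=|w|^2-z^\top Qz+x^\top Px-y^\top Py.\tag{8}$$
The following lemma expresses (7) as a convex program and bounds its primal and dual solutions independently of $n$.

**Lemma 2.** *Let $A$ satisfy the bounds of Assumption 1(b). Problem (7) has a unique minimizer $R$, and $Q=R^{-1}$ solves*
$$\max_{P,\ Q\succ0}\ \log\det Q\quad\text{s.t.}\quad\Delta(x,y)\ge0\ \text{ for all }x,y.\tag{9}$$
*Fix an optimal pair $(P,Q)$. There is a constant $\theta=\theta(L,\ell,\tau)<1$ such that:*

*(i) $cI\preceq Q\preceq\theta^2I$ and $cI\preceq P\preceq CI$.*

*(ii) There is a centered Gaussian pair $(U,U^+)$ with*
$$\operatorname{Cov}U=\operatorname{Cov}U^+=\Sigma,\qquad\operatorname{Cov}z(U,U^+)=R,\qquad\mathbb E\Delta(U,U^+)=0,$$
*where $\|\Sigma\|\le C$ and $\operatorname{tr}\Sigma\ge cn$.*

**Proof.** The norms of the coefficients of $G$, as a series in $\lambda^{-1}$, sum to at most $\Gamma=1+L\tau$. For $|\lambda|=1$ and complex $w$, put $x=L^{-1}(\lambda I-A)^{-1}D_*w$ and $y=\lambda x$. Then (5) gives
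$$|G(\lambda)w|^2=|w|^2+(L^2-1)|x|^2\ge\theta^{-2}|w|^2$$
for a constant $\theta<1$. Since $G$ is square, $\theta^{-2}I\preceq GG^*\preceq\Gamma^2I$. Hence a minimizer $R\succeq\theta^{-2}I$ exists by compactness, and $H\le\Gamma^n$. The constraint in (7) is equivalent to $G^*QG\preceq I$. Uniqueness follows from strict concavity of $\log\det Q$.

The matrix $A$ has no eigenvalue on the unit circle, and $(A,D_*)$ is controllable because $D_*$ is invertible. Under these conditions, the Kalman–Yakubovich–Popov lemma [19, Theorem 2] states that $G^*QG\preceq I$ on the unit circle if and only if $\Delta\ge0$ for some symmetric $P$. This gives (9).

Next we bound $R$ from above. Let $e$ be a real unit eigenvector for the eigenvalue $\|R\|$, and let $\Pi=I-ee^\top$. On the unit circle, write
$$b(\lambda)=\Pi GG^*e=\sum_{k\in\mathbb Z}b_k\lambda^k.$$
The $b_k$ are real and $\sum|b_k|\le\Gamma^2$. Put $J=\Gamma^{-2}\sum_{b_k\ne0}b_kb_k^\top/|b_k|$. Then $\operatorname{tr}J\le1$, and Cauchy–Schwarz gives $|b(\lambda)^*v|^2\le\Gamma^4v^*Jv$. For complex $\alpha$ and $v\perp e$, it follows that
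$$(\alpha e+v)^*GG^*(\alpha e+v)\le(\Gamma^2+\Gamma^4)|\alpha|^2+v^*(R+J)v.$$
Thus $(\Gamma^2+\Gamma^4)ee^\top+\Pi R\Pi+J$ is feasible in (7). Since $R\succeq I$, its determinant is at most $2\Gamma^4\exp(\operatorname{tr}J)\det R/\|R\|$. Minimality gives $\|R\|\le6\Gamma^4$.

Setting $x=0$ in $\Delta\ge0$ gives $P\preceq CI$. Setting $y=Ax$ gives $P-A^\top PA\succeq DQD\succeq cI$, so $P\succeq cI$ by stability. This proves (i).

For (ii), let $P_0=\sum_t(A^t)^\top A^t$. Then $x^\top P_0x-y^\top P_0y\ge|x|^2/2-C|w|^2$. Hence $(\epsilon P_0,\epsilon^2I)$ is strictly feasible in (9) for small $\epsilon>0$. By Slater's theorem, the constraint has a positive semidefinite multiplier $\Xi\in\mathbb R^{2n\times2n}$.

Let $(U,U^+)$ be centered Gaussian with covariance $\Xi$. The Lagrangian is $\log\det Q+\mathbb E\Delta(U,U^+)$. Stationarity in $P$, stationarity in $Q$, and complementary slackness give the three identities. From $L^2U=Dz+A^\top U^+$ we obtain $(L^2-\ell)\|\Sigma\|^{1/2}\le L\|R\|^{1/2}$. Finally, $n\le\operatorname{tr}R\le C\operatorname{tr}\Sigma$. ∎

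The following proposition evaluates $H$ in terms of the eigenvalues $\lambda_1,\dots,\lambda_n$ of $A$.

**Proposition 1.** *Let $A$ satisfy the bounds of Assumption 1(b). Then*
$$H(A,L)\ge\max_{|\lambda|=1}\prod_{i=1}^n\frac{|L^2-\lambda\bar\lambda_i|}{L|\lambda-\lambda_i|}\ge L^n.$$
*If $A$ is normal, then $H(A,L)=\prod_i\chi(|\lambda_i|)$, where $\chi(t)=\dfrac{L^2-t}{L(1-t)}$.*

**Proof.** Since $\det D=\det D_*$, the product equals $|\det G(\lambda)|$, which is at most $H$. By Jensen's formula, its logarithm has mean $n\log L$ over the unit circle.

If $A$ is normal, then $GG^*$ is diagonal in a unitary eigenbasis of $A$, with entries
$$1+\frac{(L^2-1)(L^2-|\lambda_i|^2)}{L^2|\lambda-\lambda_i|^2}.$$
The $i$-th entry has maximum $\chi(|\lambda_i|)^2$. Hence the real matrix $R=\chi((A^\top A)^{1/2})^2$ is feasible. Conversely, a feasible $Q$ satisfies $Q\preceq(GG^*)^{-1}$, so its diagonal entries in that basis are at most $\chi(|\lambda_i|)^{-2}$. Hadamard's inequality completes the proof. ∎

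### 3.3 Data-driven computation of PI sets

By (8), the function $V(x)=x^\top Px$ cannot increase along a transition with $|w|\le|z|_Q$. We therefore need a sample within distance $|z|_Q$ of each relevant $z$. The following lemma achieves this with only a polynomial overhead over $H=(\det Q)^{-1/2}$.

**Lemma 3.** *Let $Q$ be as in Lemma 2, and let $0<\rho_1<\rho_2$ depend only on $L,\ell,\tau$. There is a set $Z\subseteq\{|z|\le C\}$ of at most $Cn^2(\log n)H$ points such that*
$$\operatorname{dist}(z,Z)\le|z|_Q-c/n\qquad\text{whenever }\rho_1\le|z|\le\rho_2.$$

**Proof.** Put $Q_1=(1-1/n)^2Q$ and $S=(I-Q_1)^{1/2}$. Expanding both sides shows that
$$|z-Su|^2-|z|_{Q_1}^2=|u-Sz|^2-|u|_{Q_1}^2.$$
Thus $|z-Su|\le|z|_{Q_1}$ exactly when $u$ belongs to $W(z)=\{u:|u-Sz|\le|u|_{Q_1}\}$.

Let $\nu(du)=|u|_{Q_1}^{-n}du$. For $z$ in the given shell, all sets $W(z)$ lie in a common set $\Omega=\{c\le|u|_{Q_1}\le C\}$, by Lemma 2(i). Since $(\det Q_1)^{-1/2}\le4H$, we have $\nu(\Omega)\le Cn\omega_nH$.

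For a unit vector $e$, the function $t\mapsto t-|Sz+te|_{Q_1}$ is strictly increasing and has a root $t_e>0$. When $(1-1/n)t_e\le t\le t_e$, the point $Sz+te$ lies in $W(z)$ and has $Q_1$-norm at most $(1+1/n)t_e$. Integration in polar coordinates about $Sz$ gives
$$\nu(W(z))\ge\omega_n\frac{1-(1-1/n)^n}{(1+1/n)^n}\ge\frac{\omega_n}5.$$

Let $c_0\ge c$ be the minimum of $|z|_Q$ on the shell. Choose a $c_0/(4n)$-net of the shell with at most $(Cn)^n$ points. Draw $u_1,\dots,u_M$ independently from $\nu$ normalized on $\Omega$. The probability that $W(z')$ is missed for some net point $z'$ is at most $(Cn)^n\exp(-cM/(nH))$. This is below $1/2$ for some $M\le Cn^2(\log n)H$.

For a successful draw, let $Z=\{Su_k\}$. Every $z$ in the shell satisfies
$$\operatorname{dist}(z,Z)\le(1-1/n)|z|_Q+\frac{c_0}{2n}\le|z|_Q-\frac{c_0}{2n}.\qquad∎$$

Algorithm 1 uses this design. Its input $\hat A$ is only a guess, since the final test is made on the data. The constants $\rho_1,\rho_2,c_1$ are fixed in the proof of Theorem 1.

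> **Algorithm 1.** Data-driven PI set computation
>
> 1. **Input:** a matrix $\hat A$ satisfying the bounds of Assumption 1(b), and a scale $s>0$.
> 2. With $\hat A$ in place of $A$, compute $D$, a solution $(P,Q)$ of (9), and the set $Z$ of Lemma 3.
> 3. For each $z_k\in Z\cup\{0\}$, measure the successor $x_k^+$ of $x_k=sD^{-1}z_k$.
> 4. If $|x_k^+-\hat Ax_k|\le c_1s/n$ for all $k$, **output** $\mathcal O=\{x:x^\top Px\le s^2\}$.

**Theorem 1.** *Algorithm 1 uses at most $Cn^2(\log n)H(\hat A,L)$ one-step experiments, all with $|x_k|\le Cs$. Any set that it outputs is PI for every consistent system.*

**Proof.** The first claim is Lemma 3. For the second, rescale so that $s=1$ and use the coordinates (3) of $\hat A$. Take $c_1\le1$. Let $g$ be consistent, $x\in\mathcal O$ and $y=g(x)$.

The sample at the origin gives $|y|\le L|x|+1$. Hence $|z|\le\rho_2$ for a constant $\rho_2$. Choose $\rho_1<\rho_2$ so that $|z|\le\rho_1$ and $|w|\le2\rho_1$ imply $V(y)\le1$.

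The $k$-th sample has coordinates within $Cc_1/n$ of $(z_k,0)$. Lemma 1 therefore gives
$$|w|\le\operatorname{dist}(z,Z\cup\{0\})+Cc_1/n.$$
Let $c_1$ be sufficiently small. If $|z|\le\rho_1$, then $|w|\le2\rho_1$, so $V(y)\le1$. Otherwise Lemma 3 gives $|w|\le|z|_Q$, and $\Delta\ge0$ yields $V(y)\le V(x)\le1$. ∎

### 3.4 Trajectories hidden from the data

For the converse, we construct a trajectory that grows by the factor $\gamma=1+1/n$ per step and avoids the data at every scale. Its transitions must also be mutually compatible, so that one time-invariant system can produce them. The following lemma gives this trajectory in normalized form. We write $h=\log n$.

**Lemma 4.** *There are constants $n_0,C_0$, depending only on $L,\ell,\tau$, with the following property. Let $n\ge n_0$, $T\ge1$ and $|a|=1$. Let $Z_0,\dots,Z_{T-1}\subset\mathbb R^n$ each have at most $n^{-C_0}H$ points. Then there are vectors $v_0,\dots,v_T$ such that, with $(z_t,w_t)$ the coordinates of $(v_t,\gamma v_{t+1})$:*

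*(i) $c\sqrt n\le|v_t|\le C\sqrt n$ for $t\le T$, and $|a^\top v_T|>n^{-12}$.*

*(ii) $|\gamma v_{t+1}-v_t|\ge1$ for $t<T$, and for $u<t<T$,*
$$|\gamma^{t+1}v_{t+1}-\gamma^{u+1}v_{u+1}|\le L|\gamma^tv_t-\gamma^uv_u|.$$

*(iii) $|w_t|^2\le|z_t|_Q^2+Ch$ and $|z_t|\ge c\sqrt n$ for $t<T$.*

*(iv) $\operatorname{dist}(z_t,Z_t)>|w_t|+2/\sqrt n$ for $t<T$.*

**Proof.** We use a parameter $K\ge1$. Until it is fixed in Step 3, the constants $c,C$ do not depend on $K$, although $n_0$ may.

*Step 1: a Gaussian sequence with finite memory.* The two marginals in Lemma 2(ii) agree. Hence there is a stationary Gaussian Markov sequence $(U_t)_{t\in\mathbb Z}$ whose consecutive pairs have the law of $(U,U^+)$. Take independent copies $U^{(j)}$, $j\in\mathbb Z$, and independent standard Gaussian vectors $\zeta_j$. Define
$$\xi_t=\frac1{\sqrt n}\sum_{j=t-n+1}^tU_t^{(j)}+\sigma\zeta_t,\qquad\sigma^2=\frac{K^2h}n.$$
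We take $n_0$ so large that $\sigma^2\le\sqrt{h/n}$ and $h\ge1$.

The sequence $\xi_t$ is stationary and Gaussian. Each $\xi_t$ depends only on the independent blocks $(U^{(j)},\zeta_j)$ with $t-n<j\le t$. Its covariance is $\Sigma+\sigma^2I$, and its lag-one covariance is $1-1/n$ times that of $U_t$. Thus the covariances of the pairs $(\xi_t,\xi_{t+1})$ and $(U,U^+)$ differ by at most $C\sigma^2$ in norm. In particular,
$$\mathbb E\Delta(\xi_t,\xi_{t+1})\le CK^2h,\qquad\mu^2:=\mathbb E|\xi_t|_P^2\in[cn,Cn].$$

*Step 2: normalization.* Put $\eta_{t,k}=\xi_t-\gamma^{-k}\xi_{t-k}$ for $1\le k\le n^2$, and put $\eta_{t,\infty}=\xi_t$. Let $m_k^2=\mathbb E|\eta_{t,k}|^2$, which does not depend on $t$. The independent summand $\sigma\zeta_t$ gives $m_k\ge K\sqrt h$.

Let $\mathcal E_t$ be the event that, for all these $k$,
$$\big||\xi_t|_P-\mu\big|\le C\sqrt h,\qquad\big||\eta_{t,k}|-m_k\big|\le C\sqrt h,$$
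$$\Delta(\xi_t,\xi_{t+1})^{1/2}\le CK\sqrt h,\qquad|a^\top\xi_t|>n^{-11}.$$
By Gaussian concentration, each condition of the first three kinds fails with probability at most $n^{-10}$. So does the last, since $a^\top\xi_t$ has variance at least $1/n$. Hence $\mathcal E_t$ fails with probability at most $(n^2+4)n^{-10}$.

Define $v_t=\alpha_t\xi_t$ with $\alpha_t=\mu/|\xi_t|_P$. Then $|v_t|_P=\mu$. On $\mathcal E_t$,
$$|\alpha_t-1|\le C\sqrt{h/n},\qquad|v_t-\xi_t|\le C\sqrt h.\tag{10}$$
Thus (i) holds if $\mathcal E_0,\dots,\mathcal E_T$ occur.

*Step 3: mutual compatibility.* Set $m_k=m_\infty$ for $k>n^2$, and note that $\gamma^{-k}\le2^{-n}$ for such $k$. If $\mathcal E_0,\dots,\mathcal E_T$ occur, then (10) gives
$$\big||v_t-\gamma^{u-t}v_u|-m_{t-u}\big|\le C\sqrt h\qquad(0\le u<t\le T).$$
The pairs $(t,u)$ and $(t+1,u+1)$ share the value $m_{t-u}\ge K\sqrt h$. For $K>C$, the ratio of the two distances in (ii) is therefore at most $\gamma(K+C)/(K-C)$. Also $|\gamma v_{t+1}-v_t|\ge(K-C)\sqrt h$.

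Fix $K\ge C+1$ with $(K+C)/(K-C)\le\sqrt L$, and take $n_0$ so that $\gamma\le\sqrt L$. This proves (ii). From now on, $K$ is absorbed into the constants.

*Step 4: near equality in the dissipation inequality.* Since $\Delta\ge0$, the function $\Delta^{1/2}$ is a seminorm, and it is bounded by $C|\cdot|$. On $\mathcal E_t\cap\mathcal E_{t+1}$, (10) gives $\Delta(v_t,\gamma v_{t+1})\le Ch$. By (8),
$$|w_t|^2-|z_t|_Q^2=\Delta(v_t,\gamma v_{t+1})+(\gamma^2-1)\mu^2\le Ch.$$
Together with $c\sqrt n\le|v_t|\le C(|z_t|+|w_t|)$, this proves (iii).

*Step 5: avoiding the data.* Suppose that $\mathcal E_t\cap\mathcal E_{t+1}$ occurs and (iv) fails at $t$. Round $\alpha_t$ and $\gamma\alpha_{t+1}$ to the nearest multiples $\beta,\beta'$ of $1/n$. Both lie within $C\sqrt{h/n}$ of $1$, so there are at most $n^2$ possible pairs. The vector $z'=z(\beta\xi_t,\beta'\xi_{t+1})$ is within $C/\sqrt n$ of $z_t$. By (iii) and $|z_t|,|w_t|\le C\sqrt n$, it belongs to
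$$F=\{z:\operatorname{dist}(z,Z_t)^2\le|z|_Q^2+C_1h\}$$
for a constant $C_1$.

Let $p$ be the density of $\mathcal N(0,R)$. On $F$,
$$p(z)=\frac{e^{-|z|_Q^2/2}}{H(2\pi)^{n/2}}\le\frac{n^{C_1/2}}H\sum_{\bar z\in Z_t}\frac{e^{-|z-\bar z|^2/2}}{(2\pi)^{n/2}}.$$
Therefore $\int_Fp\le n^{C_1/2-C_0}$.

For each fixed pair $(\beta,\beta')$, the vector $z'$ is centered Gaussian with covariance $R'$, where $\|R'-R\|\le C\sqrt{h/n}$. Let $p'$ be its density, and let $1+\delta_i$ be the eigenvalues of $Q^{1/2}R'Q^{1/2}$. Then $|\delta_i|\le C\sqrt{h/n}\le1/2$, and a Gaussian integral gives
$$\int\frac{p'^2}p=\prod_i(1-\delta_i^2)^{-1/2}\le\exp\sum_i\delta_i^2\le n^{C_2}.$$
Choose $C_0=C_1/2+C_2+20$. Cauchy–Schwarz gives $\int_Fp'\le n^{-10}$. Summing over $(\beta,\beta')$, the event considered in this step has probability at most $n^{-8}$.

*Step 6: all times at once.* For $0\le t<T$, let $\mathcal B_t$ be the event that $\mathcal E_t$ fails, $\mathcal E_{t+1}$ fails, or (iv) fails at $t$. It has probability at most $4n^{-8}$. It depends only on blocks with $t-n^2-n<j\le t+1$, so it is mutually independent of all but $3n^2$ of the other events. By the local lemma, there is an outcome in which no $\mathcal B_t$ occurs. This outcome satisfies (i)–(iv). ∎

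### 3.5 Necessary and sufficient amount of data

The following theorem is our main result. It shows that no method improves on Algorithm 1 by more than a polynomial factor in the stated regime.

**Theorem 2.** *There are constants $\kappa,C$, depending only on $L,\ell,\tau$, with the following property. Let Assumption 1 hold, and let $f$ be $C^1$ with*
$$\|f'(x)-A\|\le n^{-\kappa}\quad\text{on the ball }|x|\le n^\kappa d.\tag{11}$$
*Then*
$$n^{-\kappa}H(A,L)\le N_{\rm safe}\le N_{\rm inv}\le Cn^2(\log n)\,H(A,L).$$
*If the origin is globally asymptotically stable for $f$, then $N_{\rm stab}$ satisfies the same bounds.*

Condition (11) holds for every $d$ when $f$ is linear. For any other $f$ satisfying Assumption 1, it holds for all sufficiently small $d$.

**Proof.** For the upper bound, run Algorithm 1 with $\hat A=A$ and $s=cd$. For small $c$, the ellipsoid and the samples lie in $\{|x|\le d/2\}\subseteq\mathcal X$. By (11), the residuals are at most $Cn^{-\kappa}s$. The test therefore passes for large $\kappa$, and Theorem 1 applies.

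For the lower bounds, we first choose $n_0$ large and then $\kappa$ large. If $n<n_0$, then $n^{-\kappa}H\le2^{-\kappa}\Gamma^{n_0}\le1$, and there is nothing to prove. Let $n\ge n_0$. Take a data set of $N<n^{-\kappa}H$ trajectories and any neighborhood $\mathcal O\subseteq\mathcal X$ of the origin.

By Lemma 1 and (11), $\varphi_f$ is $n^{-2}$-Lipschitz on $|z|\le n^{15}d$. Since $\varphi_f(0)=0$ and $\Delta\ge0$, it follows that
$$V(f(x))\le(1-c)V(x)\qquad\text{for }|x|\le n^{14}d.\tag{12}$$
Put $s_t=n^{12}d\,\gamma^{t-T}$ for $0\le t\le T$. Choose $T$ so large that $\{|x|\le ns_0\}\subseteq\mathcal O$.

*Step 1: each trajectory contributes few samples at each scale.* Fix $t<T$. A sample whose coordinate satisfies $|z|\le ns_t$ has $|x_k|\le Cns_t$. The sublevel set of $V$ through $x_k$ then lies in the region of (12). So $V$ decays geometrically along the rest of that trajectory, and after $Ch$ further steps all its samples have $|z|\le s_t/\sqrt n$.

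Thus each trajectory has at most $Ch$ samples with $s_t/\sqrt n<|z|\le ns_t$. Let $Z_t$ consist of $0$ and the points $\pm z/s_t$ for all such samples. It has at most $CNh\le n^{-C_0}H$ points.

Apply Lemma 4 with the vector $a$ of (2). The sets $Z_t$ are symmetric, so we may reverse all signs and assume $a^\top v_T>n^{-12}$. The states $\bar x_t=s_tv_t$ then satisfy
$$\bar x_0\in\mathcal O,\qquad\bar x_T\notin\mathcal X.\tag{13}$$

*Step 2: each transition is consistent.* Fix $t<T$ and rescale the state so that $s_t=1$. In these units, (12) holds for $|x|\le n^2$, and $\varphi_f$ is $n^{-2}$-Lipschitz for $|z|\le n^3$. Put
$$b=|w_t|+1/\sqrt n,\qquad B=\{z:|z-z_t|\le b\}\subseteq\{|z|\le C\sqrt n\}.$$
Every sampled $z$ with $|z|\le n$ lies within $1/\sqrt n$ of $Z_t$. By Lemma 4(iv), $B$ contains neither a sampled $z$ nor the origin. Define
$$\varphi_t(z)=\varphi_f(z)+\max\{0,\,1-|z-z_t|/b\}\,\big(w_t-\varphi_f(z_t)\big).\tag{14}$$
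On $B$, its Lipschitz constant is at most
$$n^{-2}+\frac{|w_t|+n^{-2}|z_t|}b\le1.$$
Outside the interior of $B$ it equals $\varphi_f$. Splitting line segments at the boundary of $B$ shows that $\varphi_t$ is $1$-Lipschitz. By Lemma 1, it defines a consistent system $g_t$ with $g_t(0)=0$ and $g_t(\bar x_t)=\bar x_{t+1}$.

*Step 3: the bound on $N_{\rm safe}$.* By Step 2, each pair $(\bar x_t,\bar x_{t+1})$ satisfies the $L$-Lipschitz inequality with every sample pair and with $(0,0)$. By Lemma 4(ii), these pairs also satisfy it with each other. Kirszbraun's theorem gives one consistent $g$ that fixes the origin and has $\bar x_0,\dots,\bar x_T$ as a trajectory. By (13), this trajectory starts in $\mathcal O$ and leaves $\mathcal X$.

*Step 4: the bound on $N_{\rm stab}$.* By (13), there is a $t$ with $\bar x_t\in\mathcal O$ and $\bar x_{t+1}\notin\mathcal O$. So $\mathcal O$ is not PI for $g=g_t$. It remains to prove that $g$ is globally asymptotically stable. We keep the units of Step 2.

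Call $x$ *active* if $z(x,g(x))\in B$. Active states satisfy $|x|\le C\sqrt n$. At all other states $g=f$, and these include a neighborhood of the origin.

Let $x$ be active, and put $\delta=|z-z_t|\le b$. From (14) and Lemma 2(i),
$$|w|\le|w_t|-\delta+2/\sqrt n,\qquad|z|_Q\ge|z_t|_Q-\theta\delta.$$
Lemma 4(iii) gives $|w_t|\le|z_t|_Q+Ch/\sqrt n$. Consequently,
$$|w|-|z|_Q\le Ch/\sqrt n-(1-\theta)\delta,\qquad c\sqrt n\le|w|+|z|_Q\le C\sqrt n.$$
Moreover $|x-\bar x_t|\le C\delta$, because $\varphi_t$ is $1$-Lipschitz. Thus $\Delta\ge0$ yields
$$V(g(x))-V(x)\le Ch-c\sqrt n\,|x-\bar x_t|\qquad\text{for active }x.\tag{15}$$

Let $\mathcal U=\{|x-\bar x_t|\le1/(4L)\}$. For $x\notin\mathcal U$ with $|x|\le n^2$, (12) and (15) give
$$V(g(x))\le V(x)-c\min\{V(x),\sqrt n\}.\tag{16}$$
For $x\in\mathcal U$, they give $V(g(x))\le V(x)+Ch$. In this case $|g(x)-\bar x_{t+1}|\le1/4$. By Lemma 4(i) and (ii), $g(x)\notin\mathcal U$ and $cn\le V(g(x))\le Cn$. Applying (16) at $g(x)$ gives
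$$V(g(g(x)))\le V(x)+Ch-c\sqrt n\le V(x)-1.$$

A trajectory starting from an active state therefore splits into blocks of one or two steps. Over each block, $V$ drops by at least $c\min\{V,1\}$. Within a block it rises by at most $Ch$, so the trajectory remains in $|x|\le n^2$. It eventually enters a sublevel set of $V$ disjoint from $\mathcal U$, and then converges to the origin by (16).

A trajectory with no active state is a trajectory of $f$, so it also converges. Finally, the origin is Lyapunov stable because $g=f$ near it. ∎

For the governor of Section 2.1, Theorem 2 applies separately to each command satisfying its hypotheses. If all commands do so with the same $L,\ell,\tau$, the total data requirement is $\sum_{\bar r}H(A(\bar r),L)$ up to a polynomial factor. Richer basis functions can enlarge the certified sets, but they cannot lower this threshold by more than that factor.

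### 3.6 Equilibria far from the constraint

Without (11), the behavior of $f$ away from its equilibrium may affect the cost, and we do not claim that $H$ remains a lower bound. The following theorem shows that the number of sample pairs is still exponential under a growth condition. It requires no differentiability.

**Theorem 3.** *Let Assumptions 1(a) and 1(c) hold, and let $|f(x)|\le\ell|x|$ for all $x$, where $\ell<L$. Put*
$$q=\frac{L(1+\ell)}{L^2+\ell}<1.$$
*If $\mathcal D$ has fewer than $q^{-(n-1)}$ sample pairs, then some consistent system has trajectories that start arbitrarily close to the origin and leave $\mathcal X$.*

**Proof.** For a sample pair $(u,v)$ with $u\ne0$, let $b=L^2|u|^2-|v|^2>0$. Consider the spherical cap
$$\{e:|e|=1,\ e^\top(L^2u-v)\ge\sqrt{(L^2-1)b}\}.$$
Since $|L^2u-v|^2=(L^2-1)b+L^2|u-v|^2$, its angular radius $\psi<\pi/2$ satisfies
$$\tan^2\psi=\frac{L^2|u-v|^2}{(L^2-1)b}\le\frac{L^2(1+\ell)^2}{(L^2-1)(L^2-\ell^2)}.$$
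This is equivalent to $\sin\psi\le q$.

The cap is a graph over a disk of radius $\sin\psi$, and it is nowhere steeper than the hemisphere over that disk. It therefore occupies at most a fraction $\frac12\sin^{n-1}\psi$ of the sphere. The caps of all samples occupy less than half of the sphere. Hence some unit vector $e$ with $a^\top e>0$ lies in none of them.

By continuity, there is a $\beta\in(1,L)$ with $e^\top(L^2u-\beta v)<\sqrt{(L^2-\beta^2)b}$ for all these samples. For every $s\ge0$,
$$L^2|se-u|^2-|\beta se-v|^2=(L^2-\beta^2)s^2-2s\,e^\top(L^2u-\beta v)+b\ge0.$$
This also holds for $(u,v)=(0,0)$. Kirszbraun's theorem gives a consistent $g$ with $g(se)=\beta se$ for all $s\ge0$. By (2), every nonzero trajectory on this ray leaves $\mathcal X$. ∎

### 3.7 Computational tractability

**Offline computations.** Problem (9) has $O(n^2)$ variables and one $2n\times2n$ linear matrix inequality besides $Q\succ0$. The data requirement can therefore be estimated before the main experiments are run. Constructing $Z$ is expensive, since the proof of Lemma 3 checks a net with up to $(Cn)^n$ points, but it uses no plant data.

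Given the equilibrium, no model is needed. Form $\hat A$ from $n$ finite differences, $\hat Ae_i=f(\delta e_i)/\delta$. Then $\hat A\to A$ as $\delta\to0$, so $\hat A$ eventually satisfies Assumption 1(b) with parameters $(\ell+L)/2$ and $2\tau$. Also $H(\hat A,L)\to H(A,L)$, because $GG^*\succeq I$ depends continuously on $A$, uniformly on the unit circle. For all sufficiently small $\delta$ and $s$, Algorithm 1 thus succeeds with $O(n^2(\log n)H(A,L))$ experiments.

**Online computations.** Testing membership in an ellipsoid takes $O(n^2)$ operations per command. The governor does not need to store the data.

## 4 Analytical examples

### 4.1 Identical modes

Let $f(x)=\rho x$ with $0\le\rho<1$. By Proposition 1 and Theorem 2,
$$\lim_{n\to\infty}N_{\rm inv}^{1/n}=\frac{L^2-\rho}{L(1-\rho)}.\tag{17}$$

We compare this with the common rule that treats each state using a single sample. To certify the unit ball, that rule requires, for each $|x|=1$, a sample with $\rho|x_k|+L|x-x_k|\le1$. Let $\psi$ be the angle between $x$ and $x_k$. Squaring gives
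$$2|x_k|(L^2\cos\psi-\rho)\ge L^2-1+|x_k|^2(L^2-\rho^2).$$
The inequality of arithmetic and geometric means yields $\psi\le\arcsin(1/L)-\arcsin(\rho/L)$. By the cap estimate in Theorem 3, the rule needs at least
$$2\left(\frac{\sqrt{L^2-\rho^2}+\rho\sqrt{L^2-1}}{1-\rho^2}\right)^{n-1}\tag{18}$$
samples. For $\rho=0.9$ and $L=1.1$, the base is $31/11\approx2.82$ in (17) and about $5.50$ in (18). Algorithm 1 gains by letting different samples exclude different successors of the same state.

The difference grows with fast sampling. Let $\rho=e^{-\alpha\delta}$ and $L=e^{\beta\delta}$, with $\alpha,\beta>0$ and sampling period $\delta\to0$. The base in (17) tends to $1+2\beta/\alpha$, while the base in (18) diverges.

### 4.2 Delay chains

The eigenvalues alone do not determine the data requirement. Let $n$ be even, and let $A$ consist of $n/2$ diagonal blocks $\left[\begin{smallmatrix}0&b\\0&0\end{smallmatrix}\right]$ with $0\le b<L$. With $k=\sqrt{L^2-b^2}$, each block of (6) is
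$$\begin{bmatrix}k/\lambda&Lb/\lambda^2\\-b/L&k/\lambda\end{bmatrix}.$$
The corresponding block of $GG^*$ has constant diagonal entries $d_1,d_2$, off-diagonal entry $\nu\bar\lambda$ with $\nu=bk(L-1/L)$, and determinant $L^4$.

Uniqueness and sign symmetries force the minimizer of (7) to be diagonal. In each block we minimize $R_1R_2$ subject to $R_i\ge d_i$ and $(R_1-d_1)(R_2-d_2)\ge\nu^2$. This gives
$$H(A,L)=\big(\sqrt{L^4+\nu^2}+\nu\big)^{n/2}.$$
For $L=2$, the base is $2$ when $b=0$ and about $2.71$ when $b=1$. All eigenvalues vanish in both cases.

## 5 Conclusion

Under Assumption 1, one convex program determines, up to a polynomial factor, how many constant-command trajectories are needed to certify a PI neighborhood. This holds for linear plants and for nonlinear plants close enough to a constraint. In that regime the count is at least $L^n$ up to the same factor, so a subexponential method needs more prior information or a weaker guarantee. The exact count for strongly nonlinear plants far from the constraint, for nearly maximal sets, and for noisy data is not determined here.
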